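# Estimating Top-k Weights from Samples Spread over a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$k$ weight of a distribution is the total weight of its $k$ heaviest items, such as the share of traffic sent by the $k$ largest sources. It often has to be estimated from samples that are collected at several sites, and the sites can exchange only a limited number of bits.

We determine the limiting width of the best worst-case confidence interval that such a network can produce, for large $k$ and constant additive accuracy. Score each connected set of sites by the number of samples it holds times the logarithm of its bottleneck capacity, with the logarithm capped at $\ln k$. Let $R$ be the best score. If $4R/k\to\omega^2\in(0,\infty)$, the optimal width converges to $\Delta(\omega)=\Theta(\min\{1,1/\omega\})$, the value of an extremal problem that does not involve the network. We assume a universe of size superlinear and at most polynomial in $k$. We also assume that the $T$ sites hold $o(k/\log(T\log k))$ samples in total, which is automatic for bounded $T$.

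In this regime a single coalition of sites, using one broadcast and one aggregation, is asymptotically optimal among all interactive protocols. For example, two equal sites that exchange fewer than $\sqrt k$ bits do no better in the limit than one of them alone.

## 1 Introduction

An operator who asks what share of the traffic comes from the $k$ largest sources rarely has all the records. Routers keep samples of the packets or flows they see. These samples stay where they were taken, and moving them uses the links that are being measured. The same situation arises for requests to a replicated Web service and for queries to a sharded database.

Cohen, Grossaug and Kaplan [CGK08] studied top-$k$ queries when the whole sample is in one place. They observed that the sampled top-$k$ weight is biased upwards, and they obtained shorter confidence intervals by using more of the structure of the sample. They left open what should be kept of a sample that is distributed or streamed, and what intervals can then be derived. We answer this question for the top-$k$ weight, when $k$ is large and the additive accuracy is constant.

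For the weight of one specified item, distributing the sample costs almost nothing, because the sites can add up their counts. The top-$k$ weight behaves differently. With fewer than $k$ samples, the evidence about it lies in the pattern of repetitions, and the copies of a repeated item are usually at different sites. A site can examine all items using only its own records. A group of sites can examine a few items using all their records. A protocol could also combine many such groups and choose the items adaptively. We show that, to first order, nothing improves on the best single group.

**Overview of our contributions.** For a set $A$ of sites, let $s(A)$ be the number of samples it holds. Let $b(A)$ be its bottleneck, the largest $b$ such that $A$ is connected by links that can carry $b$ bits each. A single site has $b(A)=\infty$. Define

$$R=\max_{A}\ s(A)\cdot\ln\min\{k,\,1+b(A)\}. \tag{1}$$

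Theorem 2 states that if $4R/k\to\omega^2$, then the optimal width converges to a constant $\Delta(\omega)$ that depends on nothing else. The theorem, and each item below, needs the assumptions on the universe and on the total sample size given in the abstract.

- **The limiting width (Section 3).** $\Delta(\omega)$ is the largest difference in top-$k$ weight between two limiting distributions whose transforms agree up to frequency $\omega$. We show that it has order $\min\{1,1/\omega\}$.

- **The coalition interval (Section 4).** The set that attains the maximum in (1) shares a list of sampled items and adds up their counts. The other sites stay silent.

- **A matching lower bound (Section 5).** This is the main part of the paper. It holds for every topology and any number of rounds, and it matches the leading constant. It splits the network recursively along its weakest cuts, and charges each cut on a different contour in the complex plane.

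- **Particular settings (Section 6).** For $T$ equal sites with $s$ samples in total, connected by links of capacity $C<k$, we get $R=s\max\{\ln(1+C),(\ln k)/T\}$. Communication therefore has no first-order value below $k^{1/T}$ bits. For a stream read in $P$ passes with $M\ge\ln^2k$ bits, where $PM$ is superpolylogarithmic, the same limit holds with $R=s\ln\min\{k,PM\}$.

The theorem applies to every continuous functional of the weights at scale $1/k$, with the same $R$.

**Relation to previous work.** Distributed top-$k$ algorithms [BO03, CW04] and streaming algorithms for frequency profiles [CIW23] approximate a statistic of the stored records. Our target is the distribution behind the records. In our regime there are fewer than $k$ records, so their own top-$k$ weight equals 1.

When the sample is in one place, order $k/\log k$ samples are necessary and sufficient for many label-invariant quantities [VV11, JVHW15, WY16]. Testing whether the top-$k$ weight equals 1 is studied in [FH24]. We use the general plan of this literature, which is to estimate smooth surrogates without bias and to prove lower bounds with two priors that the surrogates cannot separate. A trigonometric version of this plan appears in [LNS99], and complex analysis is applied to Poisson mixtures in [PW19]. The definition of $\Delta$ follows the idea of a modulus of continuity [DL91].

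Estimating entropy from a stream of samples with little memory is studied in [ABIS19, AMNW22] and in the recent preprint [SE26]. Like [AMS99, ABIS19], we draw an item and then count its other occurrences. These works concern one stream. Our streaming statement is a by-product of the result for networks.

Communication bounds for uniformity and closeness testing appear in [AMN19, DGKR19]. The use of cuts to account for topology is standard in communication complexity, see [CRR14]. The earlier result closest to our lower bound is that of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] on estimating a correlation between two parties. Up to its constant, Lemma 8 is the small-correlation form of their inequality (see also [GSTW23]), and we include a short proof. We know of no earlier work that determines how the accuracy of top-$k$ estimation from samples depends on the capacities of a network.

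## 2 Preliminaries

A distribution $I$ assigns weights $w(i)\ge0$, summing to 1, to the items $1,\dots,U$. As in [CGK08], $\overline W_k(I)$ is the sum of the $k$ largest weights. Limits are taken as $k\to\infty$, and $v_+=\max\{v,0\}$.

### 2.1 Problem definition

A *network* has a set $V$ of $T$ sites. Site $t$ holds $s_t\ge0$ samples from $I$, and all samples are independent. We write $s(A)=\sum_{t\in A}s_t$ and $s=s(V)$. Each pair of sites is joined by a link with a nonnegative integer *capacity*. Capacity 0 represents a missing link.

A *protocol* follows a fixed schedule, in each step of which one site sends a bit to another. The bit may depend on the sender's samples, on the bits it has received, and on shared random coins. The total number of bits on a link, in both directions, is at most its capacity. Local computation is unrestricted. At the end one site, chosen in advance by the designer, outputs an interval.

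Fix $\delta\in(0,1/2)$. A protocol has *width* $\Lambda$ if its interval always has length at most $\Lambda$ and, for every $I$, contains $\overline W_k(I)$ with probability at least $1-\delta$. The *optimal width* is the infimum of $\Lambda$ over all protocols.

For nonempty $A\subseteq V$, the bottleneck $b(A)$ is computed using only links inside $A$. We put $\ell(A)=\ln\min\{k,1+b(A)\}$, so that $R=\max_A s(A)\ell(A)$. We denote by $\operatorname{cut}(A)$ the total capacity of the links that leave $A$.

### 2.2 Shapes and their transforms

Let $\mathcal P$ be the space of probability measures on $[0,\infty]$, with the topology of weak convergence. This space is compact. The *shape* of $I$ is the law $\mu_I\in\mathcal P$ of $\sqrt{k\,w(i)}$, where $i$ is drawn from $I$. Define

$$f_\tau(x)=\Big(1-\frac{\tau^2}{x^2}\Big)_+,\qquad W(\mu)=\inf_{\tau>0}\Big\{\tau^2+\int f_\tau\,d\mu\Big\}.$$

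**Lemma 1.** *$W(\mu_I)=\overline W_k(I)$, and $W$ is continuous on $\mathcal P$.*

*Proof.* For $\mu_I$ and $v=\tau^2/k$, the expression in braces is $kv+\sum_i(w(i)-v)_+$. This is at least $\overline W_k(I)$, and it tends to $\overline W_k(I)$ as $v$ tends to the $k$th largest weight.

Letting $\tau\to0$ shows that $W\le1$, so only $\tau\le1$ matters. Since $f_\tau$ decreases with $\tau$, restricting to $\tau\in[\eta,1]$ raises the infimum by at most $\eta^2$. The restricted infimum is continuous in $\mu$, because $f_\tau(x)$ is continuous on the compact set $[\eta,1]\times[0,\infty]$. Hence $W$ is a uniform limit of continuous functions. □

For $\xi>0$ let

$$\hat\mu(\xi)=\int\frac{\sin\xi x}{\xi x}\,d\mu(x),$$

where the integrand is 1 at $0$ and 0 at $\infty$. This is continuous in $\mu$. We write $\mu\sim_\omega\nu$ if $\hat\mu=\hat\nu$ on $(0,\omega)$. Differentiating $\xi\hat\mu(\xi)$ shows that this is equivalent to

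$$\int_{[0,\infty)}\cos(\xi x)\,d\mu=\int_{[0,\infty)}\cos(\xi x)\,d\nu\qquad\text{for all }|\xi|\le\omega. \tag{2}$$

In particular $\mu$ and $\nu$ then have the same mass at $\infty$. For a continuous $\Phi:\mathcal P\to\mathbb R$ define

$$\Delta_\Phi(\omega)=\sup\{\Phi(\mu)-\Phi(\nu):\mu\sim_\omega\nu\},\qquad \Delta=\Delta_W .$$

We also fix a window function $g$, the square of the characteristic function of a smooth even probability density supported on $[-1/2,1/2]$. It is an even Schwartz function with $0\le g\le1=g(0)$. Its Fourier transform is nonnegative and supported on $[-1,1]$.

### 2.3 The main theorem

**Theorem 2.** *Fix $\delta\in(0,1/2)$ and $\omega\in(0,\infty)$. Suppose that $U/k\to\infty$ and $\ln U=O(\ln k)$. Consider any sequence of networks with*

$$4R/k\to\omega^2\qquad\text{and}\qquad s\ln(T\ln k)=o(k). \tag{3}$$

*Then the optimal width for $\overline W_k(I)$ converges to $\Delta(\omega)$. More generally, for every continuous $\Phi:\mathcal P\to\mathbb R$, the optimal width for $\Phi(\mu_I)$ converges to $\Delta_\Phi(\omega)$.*

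An example of another such functional is $\int x^{-2}(1-e^{-x^2})\,d\mu$. It gives the expected number of distinct items in a new sample of Poisson size with mean $k$, divided by $k$.

The second condition in (3) often follows from the first. Since $s\le TR/\ln k$, it follows when $T$ is bounded, whatever the capacities. Since $s\,\ell(V)\le R$, it also follows when $\ell(V)/\ln(T\ln k)\to\infty$. Section 6 shows that it cannot simply be dropped.

We record one consequence of (3). As $R\le s\ln k$, we have $s=\Omega(k/\ln k)$, and therefore $\ln T=o(\ln k)$.

## 3 Basic bounds on the limiting width

**Lemma 3.** *There are absolute constants $c_1,c_2>0$ such that $c_1\min\{1,1/\omega\}\le\Delta(\omega)\le\min\{1,c_2/\omega\}$ for all $\omega>0$.*

*Proof.* Let $Z$ have density proportional to $g$. Its characteristic function $\varphi$ is nonnegative and vanishes outside $(-1,1)$.

*Upper bound.* Clearly $\Delta\le1$. Let $\mu\sim_\omega\nu$. Symmetrize the parts of $\mu$ and $\nu$ on $[0,\infty)$ and convolve each with the law of $Z/\omega$. By (2), the two results are equal. Coupling through this common measure, and matching the masses at infinity, gives $X\sim\mu$, $X'\sim\nu$ and a random $d\ge0$ with

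$$X\le X'+d,\qquad \mathbb E d^2\le4\,\mathbb EZ^2/\omega^2 .$$

Given $\tau>0$, choose $h>0$ with $h(\tau+h)=1/\omega$ and put $\tau'=\tau+h$. We have $f_{\tau+d}(X)\le f_{\tau+d}(X'+d)\le f_\tau(X')$. The function $u\mapsto f_u(x)$ is nonincreasing, and it is $(2/\tau')$-Lipschitz for $u\ge\tau'$. Hence

$$f_{\tau'}(X)\le f_\tau(X')+\frac{2(d-h)_+}{\tau'}\le f_\tau(X')+\frac{d^2}{2h\tau'} .$$

Also $\tau'^2-\tau^2\le2h\tau'$. Taking expectations and then the infimum over $\tau$ gives $W(\mu)\le W(\nu)+(2+2\mathbb EZ^2)/\omega$.

*Lower bound.* Since $\Delta$ is nonincreasing, it suffices to treat large $\omega$. Let the density of $Z'$ be $1+\cos2z$ times that of $Z$. Its characteristic function is $\varphi(u)+\frac12\varphi(u-2)+\frac12\varphi(u+2)$, which equals $\varphi$ on $[-1,1]$. The identity $\mathbb E|Z|=\frac2\pi\int_0^\infty(1-\varphi(u))u^{-2}du$ shows that $\mathbb E|Z'|<\mathbb E|Z|$.

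Let $\mu$ and $\nu$ be the laws of $|x_0+Z/\omega|$ and $|x_0+Z'/\omega|$. Then $\mu\sim_\omega\nu$. Uniformly for $x_0\in[1/2,1]$,

$$q:=\mathbb E\,\frac{\mathbf 1\{Z>0\}}{(x_0+Z/\omega)^2}=\frac1{2x_0^2}-\frac{\mathbb E|Z|}{x_0^3\,\omega}+O(\omega^{-2}),$$

and likewise for the quantity $q'$ defined from $Z'$. For large $\omega$ we can choose $x_0\in[1/2,1]$ with $q=1$. For every $\tau$ we then have $\tau^2+\int f_\tau d\mu\ge\tau^2+\frac12-\tau^2q=\frac12$. On the other hand, $\tau=x_0$ gives

$$W(\nu)\le x_0^2+\tfrac12-x_0^2q'+\Pr\{Z'<-2x_0\omega\}=\tfrac12-\frac{\mathbb E|Z|-\mathbb E|Z'|}{x_0\,\omega}+O(\omega^{-2}).\qquad\square$$

## 4 The coalition confidence interval

The intuition for (1) is as follows. The square root of a large Poisson count has variance close to $1/4$. A set $A$ therefore sees $\sqrt{kw(i)}$ through noise of variance about $k/(4s(A))$. Removing this noise at frequency $\xi$ multiplies the variance by $\exp(\xi^2k/(4s(A)))$. Averaging over $e^{\ell(A)}$ items compensates for this when $\xi^2<4s(A)\ell(A)/k$. We now give the exact argument.

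### 4.1 An unbiased estimator

For $u>0$ and an integer $N\ge0$ let

$$h_u(N)=\sum_{j=0}^N\frac{N!}{(N-j)!}\,\frac{(-4u)^j}{(2j+1)!}.$$

**Lemma 4.** *$|h_u(N)|\le e^{u/2}$ for all $N$. If $N$ is Poisson with mean $\lambda$, then $\mathbb E h_u(N)=\sin(2\sqrt{u\lambda})/(2\sqrt{u\lambda})$.*

*Proof.* The $j$th factorial moment of $N$ is $\lambda^j$, which gives the expectation. In terms of Laguerre polynomials, $h_u(N)=L_N^{(1/2)}(u)/L_N^{(1/2)}(0)$. The bound is the classical inequality $|L_N^{(\alpha)}(u)|\le e^{u/2}L_N^{(\alpha)}(0)$, valid for $\alpha,u\ge0$ [DLMF, (18.14.8)]. □

### 4.2 The protocol

Let $A$ attain the maximum in (1) and write $\ell=\ell(A)$. By (3), $s(A)=\Omega(k/\ln k)$, and $\ell\ge R/s$ grows faster than $\ln\ln k$. Put

$$m=\Big\lfloor \frac{e^{\ell}}{\ln^3k}\Big\rfloor,\qquad m_1=\frac{s(A)}{\ln k},\qquad m_2=\Big(1-\frac3{\ln k}\Big)s(A).$$

Then $\ln m=(1-o(1))\ell$ and $m=o(m_1)$.

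Number the samples of $A$ in a fixed order. The first $m$ samples $i_1,\dots,i_m$ are the *probes*. They are followed by a *screening part* and a *counting part*, whose sizes are independent Poisson variables with means $m_1$ and $m_2$, drawn from the shared coins. By Chebyshev's inequality, the three parts fit into the $s(A)$ samples with probability $1-o(1)$. If they do not, the protocol outputs an arbitrary point. We may therefore analyze it as if the supply of samples were unlimited.

Fix a rooted spanning tree of $A$ whose links have capacity at least $b(A)$.

1. The probes are broadcast along the tree.
2. For each probe $i$, the sites add up, towards the root, its count $N'_i$ in the screening part and its count $N_i$ in the counting part.

Each tree link carries $O(m\ln k)$ bits, which is within its capacity for large $k$. For a frequency $\xi$, the root sets $u=\xi^2k/(4m_2)$ and computes

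$$\Theta(\xi)=\frac1m\sum_{j=1}^m Y_{i_j},\qquad Y_i=h_u(N_i)\,\mathbf 1\{N'_i=0\}.$$

The screening removes heavy items, whose noise would not average out.

**Lemma 5.** *For each fixed $\xi\in(0,\omega)$, $\ \sup_I\mathbb E\,(\Theta(\xi)-\hat\mu_I(\xi))^2\to0$.*

*Proof.* Define $Y_i$ by the same formula for every item. These variables are independent of each other and of the probes. With $x_i=\sqrt{kw(i)}$, Lemma 4 gives

$$\mathbb EY_i=\frac{\sin\xi x_i}{\xi x_i}\,e^{-m_1x_i^2/k}.$$

Since $1-e^{-v}\le\sqrt v$, the bias of $\Theta(\xi)$ is at most $\sqrt{m_1/k}/\xi=o(1)$.

Given all the $Y_i$, the variance of $\Theta(\xi)$ is at most $e^u/m$ and its mean is $\sum_iw(i)Y_i$. The variance of this mean is at most

$$e^u\sum_iw(i)^2e^{-m_1w(i)}\le e^u/m_1 .$$

Finally $u=(\xi^2/\omega^2+o(1))\ell$, so $e^u/m\to0$ and $e^u/m_1\to0$. □

*Proof of the upper bound in Theorem 2.* Fix $\eta>0$. The pairs $(\mu,\nu)$ with $\Phi(\mu)-\Phi(\nu)\ge\Delta_\Phi(\omega)+\eta$ form a compact set. Each of them has $\hat\mu(\xi)\ne\hat\nu(\xi)$ for some $\xi\in(0,\omega)$. Hence there are a finite set $\Xi\subset(0,\omega)$ and $\gamma>0$ such that each of them has $|\hat\mu(\xi)-\hat\nu(\xi)|>2\gamma$ for some $\xi\in\Xi$.

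The root outputs the smallest interval that contains

$$\{\Phi(\mu):\ |\hat\mu(\xi)-\Theta(\xi)|\le\gamma\text{ for all }\xi\in\Xi\},$$

or an arbitrary point if this set is empty. The length is at most $\Delta_\Phi(\omega)+\eta$. By Lemma 5, the interval contains $\Phi(\mu_I)$ with probability $1-o(1)$, uniformly in $I$. □

## 5 A matching lower bound

Suppose that for infinitely many $k$ there is a protocol of a fixed width $\Lambda<\Delta_\Phi(\omega)$. We restrict attention to these $k$ and derive a contradiction.

### 5.1 Hard distributions

**Lemma 6.** *There are $\omega_1>\omega$ and probability measures $\mu_0,\mu_1$ on $[0,\infty)$, with all moments finite, such that $\mu_0\sim_{\omega_1}\mu_1$ and $\Phi(\mu_1)-\Phi(\mu_0)>\Lambda$.*

*Proof.* Start with $\mu\sim_\omega\nu$ such that $\Phi(\mu)-\Phi(\nu)>\Lambda$. Multiply both measures by $g(\eta x)$, with $g(\infty)=0$. Since $g(\eta x)$ is an average of cosines of frequency at most $\eta$, equation (2) still holds for $|\xi|\le\omega-\eta$. In particular both measures lose the same mass, which we place at the point $1/\eta$. Then scale the variable by $(\omega-\eta)/(\omega+\eta)$.

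The resulting measures have all moments and satisfy (2) up to frequency $\omega+\eta$. They converge to $\mu$ and $\nu$ in $\mathcal P$ as $\eta\to0$. Take $\eta$ small. □

Let $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$ for $\theta\in[0,1]$. Let $\zeta\le1/2$ be the reciprocal of an integer, and let $n=2k/\zeta$. For large $k$ we have $n\le U$. Give the items $1,\dots,n$ independent *sizes* $\lambda_i$ from the following mixture:

- size $x^2+\zeta$, with probability element $\frac\zeta2\,\frac{d\mu_\theta(x)}{x^2+\zeta}$;
- size $r$, with probability $\zeta^2/(2r^3)$, for each integer $r\ge1$;
- size 0, with the remaining probability.

The items of the second kind have little total weight, and their law does not depend on $\theta$. They provide a reference population at every scale.

Let $I$ have weights proportional to the sizes. By the law of large numbers, $\frac1k\sum_i\lambda_i\to1+\zeta\pi^2/6$ in probability. Likewise, the measure that puts mass $\lambda_i/k$ at each $\lambda_i$ converges weakly to the law of $x^2+\zeta$ under $\mu_\theta$, plus masses $\zeta/r^2$ at the integers $r\ge1$. So $\mu_I$ converges in probability to a fixed measure $\mu_\theta^\zeta$, and $\mu_\theta^\zeta\to\mu_\theta$ as $\zeta\to0$. Fix $\zeta$ so that

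$$\Phi(\mu_1^\zeta)-\Phi(\mu_0^\zeta)>\Lambda .$$

From now on $c$ denotes constants that depend only on $\mu_0,\mu_1,\omega_1$ and $\zeta$.

We next pass to Poisson counts. Put $a_t=(s_t+\sqrt k)/k$ and $a(A)=\sum_{t\in A}a_t$. By (3) and $\ln T=o(\ln k)$,

$$\max_A\,a(A)\ell(A)\le\omega^2/4+o(1),\qquad a(V)\ln(T\ln k)\to0. \tag{4}$$

Given the sizes, site $t$ receives $X_{it}$ copies of item $i$, where the $X_{it}$ are independent Poisson variables with means $a_t\lambda_i$. The site orders its records at random and runs the protocol on the first $s_t$, padding arbitrarily if there are too few.

With probability $1-o(1)$ we have $\sum_i\lambda_i\ge(1+\zeta)k$. In that case a Chernoff bound shows that some site has too few records with probability at most $Te^{-\Omega(\sqrt k)}=o(1)$. If no site has too few, the protocol receives independent samples from $I$.

Let $F=1$ if the midpoint of the output interval exceeds the average of $\Phi(\mu_0^\zeta)$ and $\Phi(\mu_1^\zeta)$, and let $F=0$ otherwise. The guarantee of the protocol implies

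$$\mathbb E_1F-\mathbb E_0F\ge1-2\delta-o(1),$$

where the subscript is $\theta$. The following lemma contradicts this and completes the proof of Theorem 2.

**Lemma 7.** $\ \sup_{\theta\in[0,1]}\big|\frac{d}{d\theta}\mathbb E_\theta F\big|\to0$.

We prove Lemma 7 in Section 5.4, after three auxiliary lemmas.

### 5.2 Correlation across a cut

**Lemma 8** (compare [HLPS19])**.** *Let $Y,Y'$ be independent and uniform on $\{-1,1\}^m$, and let $S=\sum_iY_iY'_i$. Suppose that $\Pi$ takes at most $2^C$ values and that $Y,Y'$ are independent given $\Pi$. Then $\mathbb E\big(\mathbb E[S\mid\Pi]\big)^2\le4C\ln2$.*

*Proof.* Reveal the two vectors in opposite orders. Let

$$u_i=\mathbb E[Y_i\mid\Pi,Y_{<i}],\qquad u'_i=\mathbb E[Y'_i\mid\Pi,Y'_{>i}],\qquad e_i=(Y_i-u_i)(Y'_i-u'_i).$$

Write $\mathbb E_\Pi$ for expectation given $\Pi$. By conditional independence, the $e_i$ have mean zero and are orthogonal under $\mathbb E_\Pi$. Moreover

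$$\mathbb E_\Pi[Se_i]=\sum_j\mathbb E_\Pi[Y_j(Y_i-u_i)]\ \mathbb E_\Pi[Y'_j(Y'_i-u'_i)] .$$

The first factor vanishes for $j<i$ and the second for $j>i$. Hence

$$\mathbb E_\Pi[Se_i]=\mathbb E_\Pi e_i^2=(1-\mathbb E_\Pi u_i^2)(1-\mathbb E_\Pi u_i'^2).$$

Bessel's inequality now gives $\operatorname{Var}(S\mid\Pi)\ge m-\sum_i\mathbb E_\Pi(u_i^2+u_i'^2)$. Since $\mathbb ES^2=m$, we obtain

$$\mathbb E(\mathbb E_\Pi S)^2\le\sum_i\mathbb E(u_i^2+u_i'^2).$$

Let $H$ denote entropy in nats. Pinsker's inequality gives $\frac12\mathbb Eu_i^2\le\ln2-H(Y_i\mid\Pi,Y_{<i})$. By the chain rule, $\sum_i\mathbb Eu_i^2\le2(H(Y)-H(Y\mid\Pi))\le2C\ln2$. The same holds for the $u'_i$. □

Fix $\theta$ and put $\bar F=F-\mathbb E_\theta F$. The count vectors $X_i=(X_{it})_{t\in V}$ are independent and identically distributed. For a finite complex measure $\alpha$ on $\mathbb N^V$ define

$$G(\alpha)=\sum_{v\in\mathbb N^V}\alpha(v)\sum_{i=1}^n\mathbb E_\theta[\bar F\mid X_i=v].$$

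This is linear in $\alpha$, and $|G(\alpha)|\le n\|\alpha\|_1$. For $A\subseteq V$ and a complex number $z$ define

$$Q_z^A(v)=\prod_{t\in A}e^{-a_tz}\frac{(a_tz)^{v_t}}{v_t!},\qquad v\in\mathbb N^A .$$

This measure has total mass 1. For $z\ge0$ it is the law of the counts in $A$ of an item of size $z$.

**Lemma 9.** *Let $r\ge1$ be an integer.*

*(a) If $|\alpha|\le MQ_r^V$ pointwise, then $|G(\alpha)|\le c\,r^3M\sqrt k$.*

*(b) Let $\alpha'$ on $\mathbb N^B$ and $\alpha''$ on $\mathbb N^{V\setminus B}$ both have total mass zero. If $|\alpha'|\le M'Q_r^B$ and $|\alpha''|\le M''Q_r^{V\setminus B}$, then*

$$|G(\alpha'\otimes\alpha'')|\le c\,r^3M'M''\sqrt{\min\{k,\,1+\operatorname{cut}(B)\}} .$$

*Proof.* Let $\beta=\Pr\{\lambda_i=r\}\ge\zeta^2/(2r^3)$ and $\psi=\alpha/Q_r^V$. Given $X_i$, the bit $F$ is independent of $\lambda_i$. Therefore

$$\beta\,G(\alpha)=\mathbb E_\theta\Big[\bar F\sum_i\mathbf 1\{\lambda_i=r\}\,\psi(X_i)\Big]. \tag{5}$$

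The sum has independent terms and variance at most $nM^2$. Since $\bar F$ has mean zero and $|\bar F|\le1$, the Cauchy–Schwarz inequality gives (a).

For (b), the bound with $\sqrt k$ follows from (a). For the other bound write $\psi=\psi'\psi''$, where $\psi'=\alpha'/Q_r^B$ and $\psi''=\alpha''/Q_r^{V\setminus B}$. By scaling and separating real and imaginary parts, we may assume that both take values in $[-1,1]$. They have mean zero under $Q_r^B$ and $Q_r^{V\setminus B}$, respectively.

Condition on all the sizes and on all coins used by the sites. For each $i$ with $\lambda_i=r$, use fresh independent coins to round $\psi'((X_{it})_{t\in B})$ to a sign $Y_i$ with that conditional mean. Round $\psi''((X_{it})_{t\notin B})$ to a sign $Y'_i$ in the same way. The vectors $Y$ and $Y'$ are independent and uniform. Replacing the sum in (5) by $\sum_iY_iY'_i$ does not change the expectation.

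Let $\Pi$ consist of $F$ and the bits that cross the cut. The inputs of the two sides that produce a given value of $\Pi$ form a product set, so $Y$ and $Y'$ are independent given $\Pi$. As $\bar F$ is a function of $\Pi$, Lemma 8 with $C=1+\operatorname{cut}(B)$ gives the bound. □

### 5.3 A contour integral

For complex $x$ we write $y=\operatorname{Im}x$ and $z(x)=x^2+\zeta$. Horizontal lines are oriented from left to right.

**Lemma 10.** *There is a function $\Gamma$, independent of $k$ and $\theta$ and holomorphic on a neighborhood of $\{y\ge1\}$, such that for every $y\ge1$*

$$|\Gamma(x)|\le c\,|x|^{-9}e^{-\omega_1y}\qquad\text{and}\qquad\frac d{d\theta}\mathbb E_\theta F=\int_{\operatorname{Im}x=y}G(Q^V_{z(x)})\,\Gamma(x)\,dx .$$

*Proof.* Let $\sigma$ be the symmetrization of $\mu_1-\mu_0$ to $\mathbb R$. The law of each $X_i$ is affine in $\theta$. Differentiating the product of these laws gives

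$$\frac d{d\theta}\mathbb E_\theta F=\frac\zeta2\int\phi\,d\sigma,\qquad\phi(x)=\frac{G(Q^V_{z(x)})-G(Q^V_0)}{z(x)} .$$

The function $\phi$ is even and entire. Since $\|Q^V_{z(x)}\|_1=e^{a(V)(|z|-\operatorname{Re}z)}\le e^{2a(V)y^2}$, it is $O(|x|^{-2})$ in every horizontal strip. Apply Cauchy's formula in the strip $|\operatorname{Im}x|\le y$ and integrate against $\sigma$. The two boundary lines contribute equally, because $\phi$ and $\sigma$ are even. We get

$$\int\phi\,d\sigma=2\int_{\operatorname{Im}x=y}\phi(x)K(x)\,dx,\qquad K(x)=\frac1{2\pi i}\int\frac{d\sigma(v)}{v-x}.$$

Let $\tilde\sigma(\xi)=\int e^{-i\xi v}d\sigma(v)$. By Lemma 6, $\tilde\sigma$ has bounded derivatives of all orders and vanishes on $[-\omega_1,\omega_1]$. For $y>0$ we have

$$K(x)=\frac1{2\pi}\int_{\omega_1}^\infty\tilde\sigma(\xi)e^{i\xi x}\,d\xi .$$

Nine integrations by parts, with no boundary terms, give $|K(x)|\le c|x|^{-9}e^{-\omega_1y}$ for $y\ge1$.

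Put $\Gamma=\zeta K/z$, and note that $|z(x)|\ge1/2$ for $y\ge1$. Moving the line upwards shows that $\int_{\operatorname{Im}x=y}\Gamma\,dx=0$, so the term $G(Q_0^V)$ drops out. □

### 5.4 Splitting the network

Raising the contour gains a factor $e^{-\omega_1y}$, but a term that involves the sites of $A$ grows like $e^{2a(A)y^2}$. Each set $A$ thus has its own best height, and no single contour serves the whole network. We raise the contour gradually and split each set when its height is reached. The intermediate integrands are not holomorphic. We use the standard device of controlling this by Green's formula, and the error terms turn out to be of the form bounded in Lemma 9.

*Proof of Lemma 7.* **The tree.** Run Kruskal's procedure: start from single sites and repeatedly merge the two clusters that are joined by the link of largest capacity. The $2T-1$ clusters form a binary tree with root $V$.

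The capacities used in successive merges do not increase. So if $B$ is a child of $A$, every link that leaves $B$ has capacity at most $b(A)$. It follows that

$$\sqrt{\min\{k,1+\operatorname{cut}(B)\}}\le T\,e^{\ell(A)/2}. \tag{6}$$

For each cluster $A$ define

$$y_A=\frac{\omega_1}{4a(A)},\qquad\varepsilon_A=\exp\Big(\frac{\ell(A)-\omega_1y_A}2\Big).$$

By (4) we may assume that $a(V)\le1$ and $y_V\ge1$. The height $y_A$ increases from a cluster to its children, and

$$2a(A)y^2-\omega_1y\le-\omega_1y/2\qquad\text{for }0\le y\le y_A. \tag{7}$$

**Comparison with real sizes.** For $x$ with $y\ge1$ put $z=z(x)$, $\rho=|x|^2+\zeta$ and $r=\lceil\rho\rceil+1$. Then $|z|\le\rho$, $\ \rho-\operatorname{Re}z=2y^2$ and $r\le4|x|^2$. Define

$$D^A=Q_z^A-Q_\rho^A,\qquad\dot Q^A_\rho=\partial_\rho Q^A_\rho .$$

Both have total mass zero. The definition of $Q$ gives $|Q^A_{z'}|\le e^{a(A)(r-\operatorname{Re}z')}Q_r^A$ whenever $|z'|\le r$. Apply this at $z$, at $\rho$, and, with Cauchy's estimate, on the circle $|z'-\rho|=1$. For every $A\subseteq V$ we obtain

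$$|D^A|\le c\,e^{2a(A)y^2}Q_r^A,\qquad Q^A_\rho\le c\,Q_r^A,\qquad|\dot Q^A_\rho|\le c\,Q_r^A. \tag{8}$$

**The integrands.** For a family $\mathcal F$ of disjoint clusters let

$$\Psi_{\mathcal F}(z,\rho)=G(Q_\rho^V)+\sum_{B\in\mathcal F}G\big(D^B\otimes Q_\rho^{V\setminus B}\big),\qquad J(\mathcal F,y)=\int_{\operatorname{Im}x=y}\Psi_{\mathcal F}\,\Gamma\,dx .$$

Since $\Psi_{\{V\}}=G(Q_z^V)$, Lemma 10 says that the derivative we must bound is $J(\{V\},y_V)$.

The function $\Psi_{\mathcal F}$ is entire in the two variables $z$ and $\rho$. Let $V_0$ be the set of sites not covered by $\mathcal F$. When we differentiate in $\rho$, the terms $G(\dot Q^B_\rho\otimes Q^{V\setminus B}_\rho)$ with $B\in\mathcal F$ cancel. What remains is

$$\partial_\rho\Psi_{\mathcal F}=\sum_{B\in\mathcal F}G\big(D^B\otimes\dot Q_\rho^{V\setminus B}\big)+G\big(\dot Q_\rho^{V_0}\otimes Q_\rho^{V\setminus V_0}\big), \tag{9}$$

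where $\dot Q_\rho^{\emptyset}=0$.

**The process.** Start with $\mathcal F=\{V\}$ and $y=y_V$. While $\mathcal F$ is nonempty, choose $A\in\mathcal F$ with the smallest $y_A$ and *raise* $y$ to $y_A$. Then *split* $A$ into its two children, or *delete* it if it is a single site.

While a cluster $B$ with parent $A$ belongs to $\mathcal F$, we have $y_A\le y\le y_B$. After a site $t$ is deleted, we have $y\ge y_{\{t\}}$. We now bound the change in $J$ caused by each operation.

*Splitting $A$ into $B$ and $B'$.* We have

$$D^A=D^B\otimes Q_\rho^{B'}+Q_\rho^B\otimes D^{B'}+D^B\otimes D^{B'} .$$

So $\Psi_{\mathcal F}$ decreases by $G(D^B\otimes D^{B'}\otimes Q_\rho^{V\setminus A})$. Apply Lemma 9(b) with $\alpha'=D^B$. By (6) and (8), this term has modulus at most $c|x|^6Te^{\ell(A)/2}e^{2a(A)y^2}$. Multiply by $|\Gamma|$ and integrate at height $y_A$. By (7), $J$ changes by at most $cT\varepsilon_A$.

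*Deleting $A=\{t\}$.* Here $\ell(A)=\ln k$. By Lemma 9(a) and (8), the removed term has modulus at most $c|x|^6e^{\ell(A)/2}e^{2a(A)y^2}$. So $J$ changes by at most $c\,\varepsilon_A$.

*Raising the contour from $y'$ to $y''$.* The functions $z(x)$ and $\Gamma(x)$ are holomorphic, and $\partial\rho/\partial\bar x=x$. Green's formula gives

$$|J(\mathcal F,y'')-J(\mathcal F,y')|\le2\iint_{y'\le\operatorname{Im}x\le y''}|x|\,|\partial_\rho\Psi_{\mathcal F}|\,|\Gamma| ,$$

where the integral is with respect to area. The vertical sides contribute nothing, because $\Psi_{\mathcal F}$ is bounded in the strip and $\Gamma$ decays.

Consider the term of (9) that belongs to $B$. It is zero if $B=V$. Otherwise let $A$ be the parent of $B$. By Lemma 9(b), (6), (8), and (7) applied to $B$, its contribution to the integrand is at most

$$c\,|x|^{-2}\,T\,e^{\ell(A)/2}\,e^{-\omega_1y/2}.$$

It is present only at heights $y\ge y_A$. So over the entire process it contributes at most $cT\varepsilon_A$.

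Let $t$ be the first site to be deleted. The last term of (9) is present only at heights $y\ge y_{\{t\}}$. By Lemma 9(a) and (8), its contribution to the integrand is at most $c|x|^{-2}\sqrt k\,e^{-\omega_1y}$. Over the entire process it contributes at most $c\,\varepsilon_{\{t\}}$.

**The total.** At the end $\Psi_\emptyset=G(Q_\rho^V)$, and Lemma 9(a) gives $|J(\emptyset,y)|\le c\sqrt k\,e^{-\omega_1y}\le c\,\varepsilon_{\{t\}}$. Adding all the contributions,

$$\Big|\frac d{d\theta}\mathbb E_\theta F\Big|\le c\,T^2\max_A\varepsilon_A .$$

Let $c_0=(\omega_1^2-\omega^2)/16$. By the first part of (4), for large $k$ and every cluster $A$,

$$\ln\varepsilon_A=\frac{a(A)\ell(A)-\omega_1^2/4}{2a(A)}\le-\frac{c_0}{a(A)}\le-\frac{c_0}{a(V)} .$$

By the second part of (4), $T^2e^{-c_0/a(V)}\to0$. None of these bounds depends on $\theta$. □

## 6 Particular networks and streams

A single site with $s$ samples has $R=s\ln k$. So a network that satisfies the assumptions of Theorem 2 has the same limiting width as one machine holding $R/\ln k$ samples.

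**Corollary 11.** *Let $T$ sites hold $s/T$ samples each. Suppose that the links of positive capacity form a connected graph and all have capacity $C$. Then*

$$R=s\max\Big\{\frac{\ln k}T,\ \ln\min\{k,1+C\}\Big\}.$$

*Under the assumptions of Theorem 2, if $C\le k^{1/T}$, the optimal limiting width is attained by one site that ignores all the others.*

*Proof.* A single site scores $(s/T)\ln k$. A larger set scores at most $s\ln\min\{k,1+C\}$, and $V$ attains this. If $C\le k^{1/T}$, then $R\le(s/T)\ln k+s\ln2$, and $s=o(k)$. Apply Theorem 2 to the network and to one site. □

The best coalition can lie strictly between one site and the whole network. Suppose that four sites hold $s/4$ samples each and are joined to a collector by links of capacities $k^{0.6}$, $k^{0.6}$, $k^{0.3}$ and $k^{0.1}$. In units of $s\ln k$, the best scores that use one, two, three and four of these sites tend to $0.25$, $0.3$, $0.225$ and $0.1$. An asymptotically optimal protocol uses the first two sites and discards half of the data.

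For streams, memory means the number of bits kept between consecutive records.

**Corollary 12.** *Let $\delta,\omega,U,\Phi$ be as in Theorem 2. Consider algorithms that make $P$ passes over $s$ samples with $M\ge\ln^2k$ bits of memory, where $\ln(PM)/\ln\ln k\to\infty$. If $(4s/k)\ln\min\{k,PM\}\to\omega^2$, the optimal width converges to $\Delta_\Phi(\omega)$.*

*Proof.* For the lower bound, cut the stream into $T=\lceil\ln k\rceil$ nearly equal blocks and place them on a ring with links of capacity $PM$. The ring simulates the algorithm by passing its memory along. It has $R=(1+o(1))s\ln\min\{k,PM\}$ and satisfies (3), so Theorem 2 applies.

For the upper bound, use the estimator of Section 4 with $\ell=\ln\min\{k,PM\}$. Each pass stores up to $\lfloor M/\ln^2k\rfloor$ of the probes and counts their occurrences. For large $k$, the $P$ passes cover all $m$ probes. Between passes we keep the sizes of the two parts and one running sum for each $\xi\in\Xi$. Rounding the terms to multiples of $1/k$, these take $O(\ln k)$ bits and change each $\Theta(\xi)$ by at most $1/k$. □

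Finally, some restriction like the second condition in (3) is necessary. Let $s=\lfloor k/\ln\ln k\rfloor$ sites hold one sample each, and join each to a collector by a link of $\lceil\log_2U\rceil$ bits. Then $R/k\to1$. But the collector can receive the entire sample, and $s\ln k/k\to\infty$. By the single-site case and Lemma 3, the optimal width for the top-$k$ weight tends to 0, whereas $\Delta(2)>0$.

## 7 Conclusion and future directions

Under the assumptions of Theorem 2, the samples and the links of a network affect the best limiting top-$k$ confidence interval only through the number $R$. The information worth keeping is a list of sampled items, with their counts added up over one coalition of sites. Further interaction, and the samples outside that coalition, do not improve the limit.

The theorem concerns constant additive accuracy and worst-case distributions. It gives no rate of convergence, and we have not evaluated the protocol on data. It would be useful to know the corresponding law when the width shrinks polynomially in $k$, and how much less communication suffices for the Zipf-like distributions of [CGK08]. The last example of Section 6 shows that in very large networks many weak links can act together, so the bottleneck in (1) would have to be replaced by a quantity that accounts for parallel links.
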